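# One Risk or Two: The Complexity of Locally Optimal Policies in Extended Markov Ratio Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An Extended Markov Ratio Decision Process (EMRDP) asks for a policy that maximizes reward divided by a concave aggregate of $m$ risks. Greedy ascent has been observed to become unreliable once a second risk is added. We ask whether the second risk makes it harder to find even a *local* optimum, by any algorithm. We fix an analytic semialgebraic aggregator, keep the model's standard uniqueness, irreducibility and positivity assumptions, and encode numbers in binary. With one risk, a locally optimal policy can be found in polynomial time. If the aggregator's Hessian has rank at least two somewhere, as for $\sqrt{\alpha_1}+\sqrt{\alpha_2}$, the task is PLS-complete, and meeting the first-order conditions to a given precision is CLS-complete. Both results hold with two actions, for every fixed rational discount factor and for average reward. Monotonicity of the risks in the actions moves the threshold by one: two monotone risks admit a polynomial algorithm, while both completeness results hold for the geometric mean of three. They also hold for maximizing a convex quadratic of rank two over a combinatorial cube.

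## 1 Introduction

A ratio of reward to risk is a natural objective for a Markov Decision Process (MDP) whose actions are themselves risky. Zadorojniy, Osogami, and Davidovich (2023) introduced EMRDPs for a single risk. Zadorojniy, Davidovich, and Osogami (2025), hereafter ZDO, extended them to $m$ risks combined by a concave aggregator. ZDO locate the optimum at a vertex of a subdivision $\mathcal T_P$ of the polytope of attainable risks. They stress the step from one risk to several, and close with an example in which a second risk deprives greedy ascent of the convexity it relies on.

Is that step a barrier for all algorithms? Global optimization is an unpromising place to look, since one nonconvex direction already makes quadratic programming NP-hard (Pardalos and Vavasis 1991). We look instead at what ascent methods aim to deliver: a locally optimal policy, or one that satisfies the first-order conditions. Such guarantees are common in risk-aware planning, for example under mean-variance criteria (Xia 2020).

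The relevant complexity classes are PLS and CLS. Fearnley et al. (2023) proved that finding a Karush–Kuhn–Tucker (KKT) point on a square is CLS-complete when the objective is given by a circuit. Related problems for general smooth objectives are PLS-complete (Hollender and Zampetakis 2023; Kontogiannis, Panageas, and Pollatos 2026). Fearnley et al. (2024) obtained CLS-completeness for explicit quadratics over a box, and a recent preprint shows that two negative eigenvalues suffice (arXiv:2612.28880, Theorem 6.1). Neither result bounds the rank, and over a box fixed rank is solvable in polynomial time (Hladík, Černý, and Rada 2021). In an EMRDP the objective is one fixed quasiconvex function of $m+1$ linear forms, so all the difficulty has to come from the MDP.

We determine how many risks are needed for hardness. In the table, "hard" means PLS-complete for local optima and CLS-complete for first-order solutions. The polynomial entries hold for every fixed analytic semialgebraic aggregator. All entries are under Assumptions 1–3 below.

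| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| General | polynomial | hard for $\sum_i\sqrt{\alpha_i}$ | hard for $\sum_i\sqrt{\alpha_i}$ |
| Monotone | polynomial | polynomial | hard for the geometric mean |

The argument runs as follows. We hide an arbitrary smooth function in a small perturbation of a paraboloid, using only maxima and nonnegative combinations (Proposition 3). A piecewise linear paraboloid has spurious solutions unless its mesh is much finer than the perturbation. The main point is therefore that the mesh can be refined without shrinking the perturbation. We then turn the construction into an EMRDP (Propositions 4 and 5) and derive completeness (Theorem 6), also for rank-two quadratics (Corollary 7). The polynomial cases follow from small separators in $\mathcal T_P$ (Theorem 9).

## 2 Background

### Extended Markov Ratio Decision Processes

An instance has $n$ states, actions $a_1,\dots,a_k$, transition probabilities, an initial distribution, a reward vector $r$, and risk vectors $d_1,\dots,d_m$. The discount factor is $\beta\in(0,1]$, where $\beta=1$ denotes average reward. All data are rational and written in binary.

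The normalized occupation measures $\rho$ of stationary policies form a polytope $X$, described by flow equations and nonnegativity (Altman 1999). Put $\mathfrak r(\rho)=r^\top\rho$ and $\mathfrak d(\rho)=(d_i^\top\rho)_{i\le m}$. A *risk aggregator* is a concave, strictly monotonic function $\varphi:\mathbb R^m_{>0}\to\mathbb R_{>0}$. The objective is
$$R(\rho)=\mathfrak r(\rho)/\varphi(\mathfrak d(\rho)).$$
Let $\mathrm{CMDP}(\alpha)$ be the problem of maximizing $\mathfrak r$ over $X$ subject to $\mathfrak d=\alpha$. The following assumptions are those of ZDO. The first three are in force throughout.

**Assumption 1** (Uniqueness). *Every feasible $\mathrm{CMDP}(\alpha)$ has exactly one optimal policy.*

**Assumption 2** (Irreducibility). *Every deterministic policy induces an irreducible chain.*

**Assumption 3** (Positivity). *$\mathfrak r\ge0$ and $\mathfrak d>0$ on $X$.*

**Assumption 4** (Monotonicity). *In any deterministic policy, replacing the action at one state by an action of larger index strictly increases every risk.*

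By Assumption 2, stationary policies correspond homeomorphically to points of $X$, and we identify the two. Faces of $X$ correspond to choices of a nonempty set of actions at each state. Thus vertices are deterministic policies, and edges are *switches* at a single state.

**Definition 1.** *An aggregator is regular if it is real analytic and semialgebraic over $\mathbb Q$.*

Examples are the geometric mean and $\sum_i\alpha_i^{\omega_i}$ with rational $\omega_i\in(0,1]$. We always fix a regular $\varphi$ and use three standard consequences (Basu, Pollack, and Roy 2006):

- Values and derivatives of $\varphi$ at rational points can be approximated in polynomial time.
- Values of $R$ at rational points can be compared exactly in polynomial time, and distinct values differ by at least $2^{-\mathrm{poly}}$.
- $R$ and its first two derivatives are bounded by $2^{\mathrm{poly}}$ on $X$.

### The Induced Subdivision

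Let $Y=\{(\mathfrak d(\rho),z):\rho\in X,\ z\le\mathfrak r(\rho)\}$. The bounded faces of $Y$ project to the subdivision $\mathcal T_P$ of $P=\mathfrak d(X)$.

For a *price* $\mu\in\mathbb R^m$, the maximizers of $\mathfrak r-\mu\cdot\mathfrak d$ form a face of $X$. By Assumption 1, $\mathfrak d$ is injective on this face. The face therefore has dimension at most $m$ and maps isomorphically onto a bounded face of $Y$. Every bounded face of $Y$ arises in this way.

Hence the vertices of $\mathcal T_P$ are the deterministic policies that are optimal for some price. The *cell* $C(\pi)$ of a vertex $\pi$ is the set of these prices. It is a full-dimensional polyhedron, described by one inequality per switch. Two vertices are adjacent in $\mathcal T_P$ exactly when they differ by a switch and their cells meet.

### Total Search Problems

PLS is the class of polynomial local search (Johnson, Papadimitriou, and Yannakakis 1988), and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al. 2023). Let $B=[-1,1]^2$, and let $|\cdot|$ be the Euclidean norm.

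**Definition 2.** *For an integer $L\ge1$, an $L$-landscape is a $C^1$ function $f:B\to\mathbb R$ such that $|f|\le L$, $|\nabla f|\le L$, and $\nabla f$ is $L$-Lipschitz. It comes with a description from which $f$ and $\nabla f$ can be evaluated to any number of bits in polynomial time. A point $x\in B$ is $\gamma$-KKT if, for each $i$, we have $\partial_if(x)\le\gamma$ unless $x_i=1$, and $\partial_if(x)\ge-\gamma$ unless $x_i=-1$.*

**Theorem 1.**

*(i) (Fearnley et al. 2023, Theorem 4.1, after rescaling and a change of sign.) Finding a $\gamma$-KKT point of an $L$-landscape, with $L$ and $\gamma$ in binary, is CLS-hard.*

*(ii) (Morioka 2001.) The following problem, ITER, is PLS-complete. Given a circuit $S:[N]\to[N]$ with $S(i)\ge i$ for all $i$ and $S(1)>1$, find $i$ with $S(i)>i$ and $S(S(i))=S(i)$.*

## 3 Local Solutions of Multi-risk EMRDP

**Definition 3.** *A policy $\rho$ is locally optimal if it maximizes $R$ on a neighborhood of $\rho$ in $X$. It is $\eta$-critical if $\nabla R(\rho)\cdot(\rho'-\rho)\le\eta$ for all $\rho'\in X$.*

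The problem $\mathrm{LOCAL}(\varphi)$ asks for a locally optimal policy. The problem $\mathrm{CRITICAL}(\varphi)$ asks for an $\eta$-critical policy, with $\eta>0$ given in binary. Both accept randomized policies. The assumptions are treated as promises, and membership in a class means reducibility to a problem of that class.

**Lemma 1.** *(i) A deterministic policy that no switch improves is locally optimal. (ii) If $\rho$ is locally optimal, every deterministic policy in its support is $0$-critical.*

*Proof.* Let $\rho$ be the given policy. The function $h=\mathfrak r-R(\rho)\,\varphi\circ\mathfrak d$ is convex and has the sign of $R-R(\rho)$.

For (i), $h\le0$ on the convex hull of $\rho$ and its neighbors. This hull is a neighborhood of $\rho$ in $X$.

For (ii), let $F$ be the face containing $\rho$ in its relative interior. By convexity, $h$ vanishes near $\rho$ in $F$, and by analyticity it vanishes on all of $F$. The difference between $h$ and its tangent plane at $\rho$ is nonnegative on an open set containing $X$, and is zero on $F$. Thus $\nabla h$ is constant on $F$. Moreover, $\nabla h(\rho)\cdot(\rho'-\rho)\le0$ on $X$, with equality on $F$. On $F$, the gradient $\nabla R$ is a positive multiple of $\nabla h$, so every point of $F$ is $0$-critical. ∎

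**Proposition 2.** *For regular $\varphi$, $\mathrm{LOCAL}(\varphi)$ is in PLS and $\mathrm{CRITICAL}(\varphi)$ is in CLS.*

*Proof.* Search over deterministic policies by improving switches, using a sufficiently accurate rounding of $R$ as the potential. By Lemma 1(i), this places both problems in PLS.

For PPAD, let $g$ be a piecewise linear interpolant of rounded values of $\nabla R$ on an exponentially fine grid. Let $G(\rho)$ be the projection of $\rho+g(\rho)$ onto $X$. This self-map of a rational polytope is polynomial-time computable and $2^{\mathrm{poly}}$-Lipschitz. Finding $\rho$ with $|G(\rho)-\rho|\le\delta$ is therefore in PPAD (Etessami and Yannakakis 2010). The projection inequality gives $g(\rho)\cdot(\rho'-\rho)\le\delta(2+|g(\rho)|)$ for all $\rho'\in X$. For a fine grid and small $\delta$, the point $\rho$ is $\eta$-critical. ∎

## 4 A Landscape Perspective

### Convex Networks

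**Definition 4.** *A network is an acyclic circuit whose inputs are rational affine functions of $\lambda\in\mathbb R^2$, and whose gates are $\max(g,h)$ and $ag+bh$ with rational $a,b\ge0$.*

Networks compute convex piecewise linear functions. They are a variant of input convex networks (Amos, Xu, and Kolter 2017).

Given an affine function $t_0$ and weights $w_1,\dots,w_p>0$, define the *folds* $t_j=|t_{j-1}|-w_j$. Since $t_{j-1}^2=(t_j+w_j)^2$,
$$t_0^2-t_p^2=\sum_{j=1}^p(2w_jt_j+w_j^2).\tag{1}$$
This way of approximating a square is due to Yarotsky (2017). A related construction gives large shadows of Klee–Minty cubes (Gärtner et al. 2013).

**Lemma 2.** *Put $\bar c_j=\sum_{i>j}c_i$. If $c_j\ge\bar c_j$ for $1\le j\le p$, then $\sum_{j=0}^pc_jt_j$ has a network with $O(p)$ gates.*

*Proof.* The hypothesis makes $c_1,\dots,c_p$ nonnegative. Let $S_j=\sum_{i\le j}c_it_i$ and $F_j^\pm=S_j\pm\bar c_jt_j$. The functions $F_0^\pm$ are affine. From $F_{j-1}^\pm$ we obtain their average $S_{j-1}$, as well as
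$$F_j^+=S_{j-1}+\bar c_{j-1}t_j=\max(F_{j-1}^+,F_{j-1}^-)-\bar c_{j-1}w_j.$$
Since $0\le c_j-\bar c_j\le\bar c_{j-1}$, the function $F_j^-=S_{j-1}+(c_j-\bar c_j)t_j$ is a convex combination of $S_{j-1}$ and $F_j^+$. Finally, $F_p^+=S_p$. ∎

### Perturbing the Paraboloid

We next take a maximum of local tangent planes over shifted grids, as in the mesa construction of Fearnley et al. (2024). Their circuits may subtract, whereas every gate of ours must compute a convex function.

**Proposition 3.** *Given an $L$-landscape $f$ and $w=2^{-J}\le1/8$, one can compute $\varepsilon_0>0$ in polynomial time with the following property. For every rational $\varepsilon\in(0,\varepsilon_0]$, one can construct in polynomial time a network $W$ such that:*

*(i) $|\partial_iW|\le2+2w$ wherever $W$ is differentiable;*

*(ii) $\big|W(\lambda)-|\lambda|^2-\varepsilon f(\lambda)\big|\le3\varepsilon Lw^2$ on $B$;*

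*(iii) every subgradient of $W$ at $\lambda\in B$ is within $50\varepsilon Lw$ of $2\lambda+\varepsilon\nabla f(\lambda)$.*

*Proof.* **Two scales.** Use the weights $w_j=2^{-j}$ for $j\le J$ and $w_j=2^{-j-1}$ for $J<j\le p$. The number $p>J$ is chosen last, so that $\delta:=w_p\le\varepsilon w$.

Call the odd multiples of $w$ in $[-1,1]$ *centers*. Then $|t_J|$ is the distance from $t_0$ to the nearest center, and
$$|t_p|\le\delta\ \text{ if }|t_J|\le w/2,\qquad t_p=|t_J|-w/2+\delta\ \text{ otherwise.}\tag{2}$$
If $|t_J|\le3w/4$, downward induction using $|t_{j-1}|=w_j+t_j$ gives
$$w/4\le|t_j|\le2^{-j}-w/4\qquad(0\le j<J).\tag{3}$$
The signs of $t_0,\dots,t_{J-1}$ then determine the nearest center $z$, and a sign $s$ such that $t_0=z+st_J$.

Fix one of the 81 shifts $\sigma\in\{-w,-\tfrac34w,\dots,w\}^2$. For $i=1,2$, let $t_j^{(i)}$ be the folds of $\lambda_i-\sigma_i$. Put
$$y=(t_J^{(1)},t_J^{(2)}),\qquad e=(t_p^{(1)},t_p^{(2)}),\qquad U=|\lambda|^2-|e|^2.$$
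On $B$ we have $|y|_\infty\le2w$. As $\sigma$ varies, the shifted pairs of centers are exactly the points of $B\cap(w/4)\mathbb Z^2$.

**Admissible functions.** By (1) and Lemma 2 with $c_j=2w_j$, the function $U$ has a network. Call $g$ *admissible with weight $C\ge0$* if we have a network for $CU+g$. There are three basic examples.

- Affine functions have weight $0$.
- The function $|e|^2-|y|^2$ has weight $1$, by (1) and Lemma 2 applied to the first $J$ folds.
- For $j\le J$, the functions $\pm t_j^{(i)}$ have weight $1/w$. Indeed, the skipped scale gives $c_l-\bar c_l\ge w$ for $1\le l\le J$. Lemma 2 therefore still applies after $c_j$ is changed by $\pm w$.

Nonnegative combinations of admissible functions are admissible. So are maxima: add multiples of $U$ to equalize the weights, and use $\max(CU+g,CU+g')=CU+\max(g,g')$. Each operation costs $O(1)$ gates. None of the weights depends on $p$.

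**The tangent plane.** Suppose that $|y|_\infty\le3w/4$. The $2J$ signs determine $z\in B$ and $s_1,s_2$ with $\lambda_i=z_i+s_iy_i$. Round $f(z)$, $s_1\partial_1f(z)$ and $s_2\partial_2f(z)$ to dyadic numbers $A_0,A_1,A_2\in[-L,L]$, with error at most $w^2/10$. Writing $A^\pm$ for positive and negative parts,
$$A_0+A_1y_1+A_2y_2=-3L+(3L+A_0-|A_1|-|A_2|)+\sum_{i=1}^2\big(A_i^+(1+y_i)+A_i^-(1-y_i)\big).$$
Apart from $-3L$, this is a combination of the five functions $h\in\{1,\,1\pm y_1,\,1\pm y_2\}$ with coefficients in $[0,4L]$. A Boolean circuit of polynomial size computes the binary digits of these coefficients from the signs. We may assume that it has negations only at its inputs.

Encode *true* by $0$ and *false* by any number at most $-w/4$. By (3), the literals are encoded by the admissible functions
$$\min(0,\pm t_j)=\tfrac12(\pm t_j-t_{j+1}-w_{j+1}),\qquad j<J.$$
Conjunction is addition, and disjunction is maximum. If $b$ encodes a digit, then that digit times $h$ equals $\max(0,h+8b/w)$, because $0\le h\le2$.

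Sum these terms with their place values and subtract $3L$. This gives an admissible function $T$ that equals $A_0+A_1y_1+A_2y_2$ whenever $|y|_\infty\le3w/4$. At such points of $B$,
$$|T-f|\le\tfrac L2|y|^2+\tfrac3{10}w^2\le Lw^2.$$
On the rest of $B$ we still have $b\le0$ and $0\le h\le2$. The place values of each coefficient sum to at most $8L$, so $T-f\le78L$.

**The maximum over shifts.** Let $g=T+32L(|e|^2-|y|^2)$. Let $C$ and $\Lambda$ bound its weight and its Lipschitz constant, over all shifts. Both bounds can be computed gate by gate and are at most $2^{\mathrm{poly}}$. Both are independent of $p$, since by (1) the partial derivatives of $|e|^2-|y|^2$ are at most $w$ in absolute value. Set
$$\varepsilon_0=\min\{1/C,\ w/\Lambda,\ w^2/(4000L)\}.$$
Then $W^\sigma=U+\varepsilon g=(1-\varepsilon C)U+\varepsilon(CU+g)$ has a network. Put $W=\max_\sigma W^\sigma$. By (1), $|\partial_iU|\le2w+2\sum_jw_j\le2+w$, which proves (i).

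For $\lambda\in B$, consider
$$G^\sigma:=W^\sigma-|\lambda|^2-\varepsilon f=\varepsilon(T-f)-32\varepsilon L|y|^2-(1-32\varepsilon L)|e|^2.\tag{4}$$
Using (2), we obtain three estimates.

- Some shift has $|y|_\infty\le w/8$. For that shift, $G^\sigma\ge-2\varepsilon Lw^2-2\delta^2\ge-3\varepsilon Lw^2$.
- If $w/2\le|y|_\infty\le3w/4$, then $G^\sigma\le-7\varepsilon Lw^2$.
- If $|y|_\infty>3w/4$, then $|e|\ge w/4$, so $G^\sigma\le78\varepsilon L-w^2/32\le-7\varepsilon Lw^2$.

Every maximizing shift therefore has $|y|_\infty<w/2$, and hence $G^\sigma\le\varepsilon Lw^2$. This proves (ii).

For a maximizing shift, $T$ is affine near $\lambda$, with gradient within $Lw$ of $\nabla f(\lambda)$. Near $\lambda$, the gradients of the last two terms of (4) have norms at most $46\varepsilon Lw$ and $3\delta$ wherever they exist. Subgradients of $W$ are convex combinations of limits of gradients of maximizing $W^\sigma$. This proves (iii). ∎

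We write affine functions in the form $\ell(\lambda)=2x\cdot\lambda-u$.

**Proposition 4.** *Given $L$-landscapes $f_1,\dots,f_q$ and $\gamma\in(0,1)$, one can construct networks $V_1,\dots,V_q$ and $\xi>0$ in polynomial time with the following property. Suppose that $\ell\le V_j$ on $\mathbb R^2$ and $\ell(x)\ge\max_iV_i(x)-\xi$. Then from $x$ one can compute in polynomial time a $\gamma$-KKT point $\hat x$ of $f_j$ with $f_j(\hat x)\ge\max_if_i(\hat x)-\gamma$.*

*Proof.* Take $w\le\gamma/(100L)$, and let $W_1,\dots,W_q$ be given by Proposition 3 for a common $\varepsilon$.

Fold each $\lambda_i$ with weights $(1-2w)2^{-j}$, continuing until the last weight is at most $\varepsilon w$. Let $Z$ be the sum of the two resulting functions (1), and let $\Pi$ be the projection onto $(1-2w)B$. Then $Z$ has a network, $|\partial_iZ|\le2-4w$, and its subgradients at $\lambda$ are within $3\varepsilon w$ of $2\Pi\lambda$. Put
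$$V_j=(W_j+Z)/2,\qquad\xi=\varepsilon^2w^2.$$

Since $\ell\le V_j$ everywhere, the slope bounds give $|x|_\infty\le1-w/2$. Let $\lambda$ minimize $V_j(\lambda)-\ell(\lambda)+|\lambda-x|^2$. The value at $x$ is at most $\xi$, so $|\lambda-x|\le\varepsilon w$ and $\lambda\in B$. By minimality, $2\lambda+4(x-\lambda)$ is a subgradient of $V_j$ at $\lambda$. The subgradient estimates for $W_j$ and $Z$ now give
$$\big|\nabla f_j(\lambda)-\tfrac2\varepsilon(\lambda-\Pi\lambda)\big|\le61Lw.$$

Obtain $\hat x$ from $x$ by replacing $x_i$ with its sign whenever $|x_i|\ge1-3w$. Both $x$ and $\lambda$ are within $5w$ of $\hat x$. The $i$-th coordinate of $\lambda-\Pi\lambda$ is positive only if $\hat x_i=1$, and negative only if $\hat x_i=-1$. Hence $\hat x$ is a $66Lw$-KKT point.

Finally, $V_j(x)\ge V_i(x)-\xi$ and Proposition 3(ii) give $f_j(x)\ge f_i(x)-8Lw^2$. Passing to $\hat x$ loses at most a further $10Lw$. ∎

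### The Induced Process

**Definition 5.** *An aggregator is curved if its Hessian has rank at least two at some point $\alpha^\circ$. It is positively curved if $\alpha^\circ$ can be chosen so that, in addition, the kernel of this Hessian contains a strictly positive vector.*

A power aggregator with at least two exponents in $(0,1)$ is curved. The geometric mean of $m\ge3$ risks is positively curved, since its Hessian at $\mathbf 1$ is $\mathbf 1\mathbf 1^\top/m^2-I/m$.

**Proposition 5.** *Fix a rational $\beta\in(0,1]$ and a curved regular $\varphi$. Given networks $V_1,\dots,V_q$ and $\xi>0$, put $V=\max_jV_j$. One can construct in polynomial time a number $\eta>0$ and a two-action EMRDP satisfying Assumptions 1–3, such that:*

*(i) each policy $\pi$ determines, in polynomial time, an affine function $\ell_\pi(\lambda)=2x\cdot\lambda-u$ with $\ell_\pi\le V$;*

*(ii) if $\pi$ is deterministic, then $\ell_\pi\le V_j$ for some $j$;*

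*(iii) if $\pi$ is $\eta$-critical, then $\ell_\pi(x)\ge V(x)-\xi$.*

*If $\varphi$ is positively curved, Assumption 4 can be ensured as well.*

*Proof.* **Dynamics.** Join the networks by maximum gates. Pad the result into layers $0,\dots,H$, with the output alone in layer $0$, the inputs in layer $H$, and the arguments of each gate in the next layer. Add a zero node to every layer after the first. Let $K\ge1$ bound $a+b$ over all gates $ag+bh$.

The states are the nodes, and the output is the initial state.

- At a maximum gate, the action selects an argument, which is reached with probability $1/K$.
- At a gate $ag+bh$, both actions lead to $g$ and $h$ with probabilities $a/K$ and $b/K$.
- In layers before $H$, all remaining probability goes to the next zero node.
- Layer $H$ returns to the output.

Let $\ell_\pi$ be $K^H$ times the expected input function reached in one pass. Backward induction gives (i) and (ii). It also gives $\max_\pi\ell_\pi(\lambda)=V(\lambda)$ for every $\lambda$. Let $M\ge1$ bound $|x|$ and $|u|$ for all input functions scaled by $K^H$.

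Now modify every transition out of a layer before $H$: with probability $\zeta$, it goes to a uniformly random node of the next layer. Assumption 2 then holds, and a pass visits each state $s$ with probability $\mathbb P(s)\ge\zeta/n$. Let $\tilde x,\tilde u$ be the expected coefficients in this modified process. They differ from $x,u$ by at most $2H\zeta M$.

Under every policy, layer $j$ has occupation mass $\beta^j/(1+\dots+\beta^H)$. Dividing $\rho(s,a)$ by this mass gives the probability that a pass uses $(s,a)$. Thus $\tilde x$ and $\tilde u$ are linear in $\rho$, and so is
$$\chi=\mathbb E\sum_{j=0}^H2^{H-j}\,\mathbf 1[\text{the pass plays }a_2\text{ in layer }j].$$
Switching $s$ from $a_1$ to $a_2$ leaves $\mathbb P(s)$ unchanged. It raises $\chi$ by at least $\mathbb P(s)$ and moves $\tilde x$ by at most $2M\,\mathbb P(s)$.

**Reward and risks.** Let $\Gamma=-\nabla^2\varphi(\alpha^\circ)$, which is positive semidefinite. Choose an $m\times2$ matrix $E$ with $E^\top\Gamma E=2I$. If $\varphi$ is positively curved, choose $v\in\ker\Gamma$ with all entries at least $2\|E\|+1$. Otherwise let $v=0$. For small $\kappa>0$, define
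$$z=E\tilde x+M\chi v,\qquad\mathfrak d=\alpha^\circ+\kappa z,\qquad\mathfrak r=\varphi(\alpha^\circ)+\kappa\nabla\varphi(\alpha^\circ)\cdot z-\kappa^2\tilde u.$$
These are linear in $\rho$, because $\rho$ has total mass one. Let $M'\ge1$ be a bound of size $2^{\mathrm{poly}}$ on $|z|$ and $|\tilde u|$. Assumption 3 holds when $\kappa M'$ is small. If $v\ne0$, every upward switch raises every risk by at least $\kappa\zeta/n$, so Assumption 4 holds.

Taylor's theorem gives, with constants that do not depend on the input,
$$R=1+O(\kappa^2M'^2),\qquad\nabla\varphi(\mathfrak d)=\nabla\varphi(\alpha^\circ)-\kappa\Gamma z+O(\kappa^2M'^2).$$
Write $\Delta$ for the change from a policy $\pi$, with measure $\rho$, to another policy $\pi'$. Since $z^\top\Gamma\Delta z=2\tilde x\cdot\Delta\tilde x$,
$$\begin{aligned}\varphi(\mathfrak d)\,\nabla R(\rho)\cdot\Delta\rho&=\Delta\mathfrak r-R\,\nabla\varphi(\mathfrak d)\cdot\Delta\mathfrak d\\&=\kappa^2\big(2\tilde x\cdot\Delta\tilde x-\Delta\tilde u+O(\kappa M'^3)\big)\\&=\kappa^2\big(\ell_{\pi'}(x)-\ell_\pi(x)+O(H\zeta M^2+\kappa M'^3)\big).\end{aligned}\tag{5}$$
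Choose $\zeta$ and $\kappa<1/2$ of polynomial bit length so that the last error term is at most $\xi/2$ and $\varphi(\mathfrak d)\le2\varphi(\alpha^\circ)$. Take $\eta\le\kappa^2\xi/(4\varphi(\alpha^\circ))$. Maximizing (5) over $\pi'$ proves (iii).

**Rounding.** The fixed objects $\alpha^\circ,E,v$ satisfy semialgebraic conditions over $\mathbb Q$, so they may be taken algebraic. Changing each entry of $r,d_1,\dots,d_m$ by at most $\kappa^3\zeta/n$ preserves (5), positivity and monotonicity. Within this tolerance, first round the data to rationals, and then add $(\tau,\tau^2,\dots,\tau^{2n})$ to $r$.

The minimal-support kernel vectors of the constraint matrix of $\mathrm{CMDP}$ scale to integer vectors of polynomial bit length. For a suitable $\tau=2^{-\mathrm{poly}}$, none of them is orthogonal to $r$. For every $\alpha$, each edge of the feasible set of $\mathrm{CMDP}(\alpha)$ is parallel to such a vector. Assumption 1 follows. ∎

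## 5 Hardness of Multi-risk EMRDP

### Completeness

**Theorem 6.** *Let $\varphi$ be a curved regular aggregator, and fix a rational $\beta\in(0,1]$. Under Assumptions 1–3, and already with two actions, $\mathrm{LOCAL}(\varphi)$ is PLS-complete and $\mathrm{CRITICAL}(\varphi)$ is CLS-complete. If $\varphi$ is positively curved, both statements remain true under Assumption 4.*

*Proof.* Membership is Proposition 2. For CLS-hardness, apply Propositions 4 and 5 with $q=1$ to the landscape of Theorem 1(i).

For PLS-hardness, we embed ITER in the plane by ridges, in the spirit of Fearnley et al. (2023) and Hollender and Zampetakis (2023). Call $i$ *live* if $S(i)>i$. Let $D=N+1$ and $\psi(t)=t^2/D^2$. Let $h(t)=(1-4t^2)^2$ for $|t|\le1/2$, and $h(t)=0$ otherwise. On $[0,D]^2$ define
$$\begin{aligned}f_1(x)&=3-\psi(x_1-1)-\psi(x_2-1),\\f_2(x)&=\sum_{i\text{ live}}h(x_1-i)\,\big(4i-\psi(x_2-i)\big),\\f_3(x)&=\sum_{i\text{ live}}h(x_2-i)\,\big(4i+2-\psi(x_1-S(i))\big).\end{aligned}$$
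Each sum has at most one nonzero term at any point. The three functions are $20D$-Lipschitz, and after rescaling to $B$ they are $O(D^3)$-landscapes.

Apply Propositions 4 and 5, with a tolerance that gives $\gamma=1/(300D^4)$ in the present coordinates. By Lemma 1(ii), a locally optimal policy yields a deterministic $0$-critical one. We therefore obtain a $\gamma$-KKT point $x$ of some $f_j$ with
$$f_j(x)\ge\max_lf_l(x)-\gamma\ge1/2.$$

Suppose that $j=3$. Then $h(x_2-i)\ge1/(8D)$ for one live $i$, so $x_2$ is interior. Since $|h'(t)|=16|t|\sqrt{h(t)}$, the KKT condition in $x_2$ gives $|x_2-i|\le\gamma D$. The derivative in $x_1$ points toward the interior value $S(i)$, so the condition in $x_1$ gives $|x_1-S(i)|\le4\gamma D^3$. Thus $x$ is within $5\gamma D^3$ of the *peak* $(S(i),i)$.

The same argument puts $x$ within this distance of a peak $(i,i)$ with $i$ live if $j=2$, and of the peak $(1,1)$ if $j=1$. At that peak, $f_j$ falls short of $\max_lf_l$ by at most $\gamma(1+200D^4)<1$. However,
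$$f_2(1,1)=f_1(1,1)+1,\qquad f_3(i,i)\ge f_2(i,i)+1\quad(i\text{ live}),$$
so $j=3$. If $S(i)$ were live, we would have $f_2(S(i),i)\ge4i+3=f_3(S(i),i)+1$, which is also impossible. Hence $i$, the integer nearest to $x_2$, solves ITER. ∎

### Quadratic Programs

**Corollary 7.** *Consider maximizing a convex quadratic with Hessian of rank at most two over the occupation polytope of an irreducible two-action MDP, which is a combinatorial cube. Finding a local maximum is PLS-complete. Finding an $\eta$-critical point, with $\eta$ in binary, is CLS-complete.*

*Proof.* In Proposition 5, replace $R$ by $|\tilde x|^2-\tilde u$. Its derivative along $\Delta\rho$ is exactly $2\tilde x\cdot\Delta\tilde x-\Delta\tilde u$, so part (iii) holds with $\eta=\xi/2$. The proofs of Lemma 1, Proposition 2 and Theorem 6 then apply to this convex objective. ∎

### The Role of Monotonicity

Theorems 8 and 10 of ZDO state that, for fixed $m$ and under Assumption 4, their sweep of the vertices of $\mathcal T_P$ finds a global optimum in strongly polynomial time. By Theorem 6, this cannot hold for the geometric mean of three risks unless all of PLS is solvable in polynomial time. We do not use those two results. The next proposition shows, unconditionally, that Assumption 4 does not make the vertex set small.

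**Proposition 8.** *For every $p\ge1$, there is an EMRDP with three risks, two actions and $O(p^2)$ states that satisfies Assumptions 1–4 and whose $\mathcal T_P$ has at least $4^{p-1}$ vertices.*

*Proof.* Fold each $\lambda_i$ with weights $2^{-1},\dots,2^{-p}$, and let $V$ be the sum of the two functions (1). Put $\xi=2\cdot4^{-p}$. Then $V\le|\lambda|^2$ everywhere, and $V\ge|\lambda|^2-\xi$ on $B$. Apply Proposition 5 with the geometric mean.

For $\lambda\in B$, take the price $\mu=\nabla\varphi(\alpha^\circ)-\kappa\Gamma E\lambda$. For small $\zeta$ and $\kappa$, the function $\kappa^{-2}(\mathfrak r-\mu\cdot\mathfrak d)$ is within $\xi/2$ of $\ell_\pi(\lambda)$, up to an additive constant. Some vertex $\pi$ of $\mathcal T_P$ therefore has $\ell_\pi(\lambda)\ge|\lambda|^2-2\xi$.

On the other hand, $\ell_\pi(x)\le|x|^2$ implies $\ell_\pi(\lambda)\le|\lambda|^2-|\lambda-x|^2$. So the discs of radius $2^{1-p}$ about the points $x$ of the vertices cover $B$. Comparing areas gives the bound. ∎

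## 6 Single-risk and Monotone Double-risk EMRDP

### Separators

In this section, either $m=1$, or $m=2$ and Assumption 4 holds. Let $I(\pi)$ be the image of the cell $C(\pi)$ under $\mu\mapsto\mu$ in the first case, and under $\mu\mapsto\mu_1-\mu_2$ in the second. It is a closed interval with nonempty interior. Its finite endpoints are values of linear programs, so their numerators and denominators are bounded by a computable $Q=2^{\mathrm{poly}}$. Put
$$\Sigma(\theta)=\{\pi\text{ a vertex of }\mathcal T_P:\theta\in I(\pi)\},\qquad\Sigma(\pm\infty)=\emptyset.$$

**Lemma 3.** *A vertex $\pi$ of $\mathcal T_P$ with no better neighbor in $\mathcal T_P$ is locally optimal.*

*Proof.* The convex function $(\alpha,z)\mapsto z-R(\pi)\varphi(\alpha)$ is nonpositive at the corresponding vertex of $Y$, at its neighbors, and at the point one unit below it. All unbounded edges of $Y$ point straight down. The convex hull of these points is therefore a neighborhood of the vertex in $Y$, and its preimage is a neighborhood of $\pi$ in $X$. ∎

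**Lemma 4.** *For rational $\theta$, the set $\Sigma(\theta)$ can be listed in polynomial time.*

*Proof.* We first build a list that contains an optimal deterministic policy for every price mapping to $\theta$. If $m=1$, one linear program suffices.

If $m=2$, we follow the line $\mu=(\theta+\tau,\tau)$ by the parametric method of Zadorojniy, Even, and Shwartz (2009). By Assumption 4, always playing $a_1$ is optimal for large $\tau$. As $\tau$ decreases, downward switches become less attractive. The current policy thus remains optimal until an upward switch becomes tight. We make that switch and continue. There are at most $n(k-1)$ such steps.

Every member of $\Sigma(\theta)$ shares an optimal face of dimension at most two with a listed policy. It therefore differs from that policy in at most two states. We test each such candidate by linear programming. ∎

### Algorithm Description

Algorithm 1 applies the divide-and-conquer local search of Llewellyn, Tovey, and Trick (1989) to these separators.

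**Algorithm 1: Local optimum by price bisection**

1. Set $(a,b)\leftarrow(-\infty,\infty)$, and let $\pi$ be any vertex of $\mathcal T_P$.
2. Let $\theta$ be the midpoint of $(a,b)\cap[-2Q,2Q]$.
3. Let $\pi'$ maximize $R$ over $\{\pi\}\cup\Sigma(\theta)$.
4. If $\pi'$ has no better neighbor in $\mathcal T_P$, return $\pi'$.
5. Replace $\pi$ by a better neighbor of $\pi'$.
6. Replace $(a,b)$ by whichever of $(a,\theta)$ and $(\theta,b)$ contains $I(\pi)$. Go to Line 2.

**Theorem 9.** *Let $\varphi$ be regular and let Assumptions 1–3 hold. If $m=1$, or if $m=2$ and Assumption 4 holds, then Algorithm 1 returns a deterministic locally optimal policy in polynomial time. It thus solves both $\mathrm{LOCAL}(\varphi)$ and $\mathrm{CRITICAL}(\varphi)$.*

*Proof.* The invariant is that $I(\pi)\subset(a,b)$ and that $\pi$ is strictly better than every member of $\Sigma(a)\cup\Sigma(b)$.

The policy $\pi'$ is at least as good as $\pi$, so $I(\pi')$ avoids $a$ and $b$. It meets $(a,b)$, and hence lies inside it. The neighbor chosen in Line 5 is strictly better than every member of $\Sigma(a)\cup\Sigma(\theta)\cup\Sigma(b)$, so its interval avoids $a$, $\theta$ and $b$. That interval also meets $I(\pi')$, because adjacent vertices have intersecting cells. Line 6 is therefore well defined and restores the invariant.

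Every $I(\pi)$ meets $[-2Q,2Q]$ in an interval of length at least $Q^{-2}$. The length of $(a,b)\cap[-2Q,2Q]$ halves in each round, so the algorithm stops after $O(\log Q)$ rounds. Each round takes polynomial time, by Lemma 4 and one linear program per switch of $\pi'$. The output is locally optimal by Lemma 3. ∎

## References

Altman, E. 1999. *Constrained Markov Decision Processes*. CRC Press.

Amos, B.; Xu, L.; and Kolter, J. Z. 2017. Input Convex Neural Networks. In *Proceedings of ICML*, 146–155.

arXiv:2612.28880. 2026. The Computational Landscape of Constrained Cubic Regularization and Quadratic Programming. Preprint.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Etessami, K.; and Yannakakis, M. 2010. On the Complexity of Nash Equilibria and Other Fixed Points. *SIAM Journal on Computing*, 39(6).

Fearnley, J.; Goldberg, P. W.; Hollender, A.; and Savani, R. 2023. The Complexity of Gradient Descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70(1). arXiv:2011.01929.

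Fearnley, J.; Goldberg, P. W.; Hollender, A.; and Savani, R. 2024. The Complexity of Computing KKT Solutions of Quadratic Programs. In *Proceedings of STOC*. arXiv:2311.13738.

Gärtner, B.; Helbling, C.; Ota, Y.; and Takahashi, T. 2013. Large Shadows from Sparse Inequalities. arXiv preprint.

Hladík, M.; Černý, M.; and Rada, M. 2021. A New Polynomially Solvable Class of Quadratic Optimization Problems with Box Constraints. *Optimization Letters*, 15.

Hollender, A.; and Zampetakis, M. 2023. The Computational Complexity of Finding Stationary Points in Non-Convex Optimization. In *Proceedings of COLT*. arXiv:2310.09157.

Johnson, D. S.; Papadimitriou, C. H.; and Yannakakis, M. 1988. How Easy Is Local Search? *Journal of Computer and System Sciences*, 37(1).

Kontogiannis, A.; Panageas, I.; and Pollatos, V. 2026. The Computational Complexity of Avoiding Strict Saddle Points in Constrained Optimization. arXiv:2604.02285.

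Llewellyn, D. C.; Tovey, C.; and Trick, M. 1989. Local Optimization on Graphs. *Discrete Applied Mathematics*, 23(2).

Morioka, T. 2001. *Classification of Search Problems and Their Definability in Bounded Arithmetic*. Master's thesis, University of Toronto.

Pardalos, P. M.; and Vavasis, S. A. 1991. Quadratic Programming with One Negative Eigenvalue Is NP-Hard. *Journal of Global Optimization*, 1(1).

Xia, L. 2020. Risk-Sensitive Markov Decision Processes with Combined Metrics of Mean and Variance. arXiv:2008.03707.

Yarotsky, D. 2017. Error Bounds for Approximations with Deep ReLU Networks. *Neural Networks*, 94.

Zadorojniy, A.; Davidovich, O.; and Osogami, T. 2025. Going Topological in Multi-risk Extended Markov Ratio Decision Processes. In *Proceedings of ICAPS*.

Zadorojniy, A.; Even, G.; and Shwartz, A. 2009. A Strongly Polynomial Algorithm for Controlled Queues. *Mathematics of Operations Research*, 34(4): 992–1007.

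Zadorojniy, A.; Osogami, T.; and Davidovich, O. 2023. A Rigorous Risk-aware Linear Approach to Extended Markov Ratio Decision Processes with Embedded Learning. In *Proceedings of IJCAI*, 5475–5483.
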